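\documentclass[journal,onecolumn,letterpaper,11pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{bbm}

\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\bH}{{\sf H}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\sM}{{\sf M}}
\newcommand{\sN}{{\sf N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dl}[1]{\frac{d#1}{#1}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{At Levels up to 0.3, the Adaptive GLR Test Is Admissible Exactly When the Covariates Have Real Dimension at Most Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GLR test for a signal of unknown scalar amplitude in Gaussian noise of unknown covariance is Kelly's detector when the data are complex, and the $t$ test of the analysis of covariance when they are real. We determine when no other test improves on it uniformly. With $p$ signal-free channels (covariates), any sample size $n\ge p+2$ and any false alarm level up to $0.3$, the test is admissible among all tests if and only if $p\le2$ for real data, or $p=1$ for complex data. Our main contribution is the positive half, a finite-sample-size optimality property that involves neither priors nor invariance. It is proved by analytic continuation along a curve of improper priors. In the remaining dimensions we construct dominating tests at every level, and we exhibit a large-sample, small-level regime in which their power tends to one while that of the GLR test tends to zero. In these dimensions the GLR scheme for jointly detecting and locating a change from zero mean is also dominated.
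\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} applications call for detecting a known waveform of unknown amplitude in one channel, with the help of other channels that carry no signal but are correlated with its noise. In adaptive radar these are the array outputs orthogonal to the steering vector. In a randomized experiment they are the baseline covariates. For Gaussian noise of unknown covariance the standard solution is the Generalized Likelihood Ratio (GLR) test. It is known as Kelly's detector \cite{Kelly} in the first application and as the analysis of covariance $t$ test in the second.

Moustakides \cite{Moustakides} drew attention to the lack of a finite-sample-size theory for GLR tests. His counterexamples come from this very model, where other detectors are better in parts of the parameter space \cite{Robey,Bose}. He then established optimality under a combined detection/estimation criterion with uniform priors, and named the need for priors as a serious limitation. We return to the model of the counterexamples and ask a question that needs no prior. Is there a test of the same level that is nowhere less powerful than the GLR test and somewhere more powerful? If there is none, the GLR test is \textit{admissible}. Power curves that cross do not settle this question. We first review the two lines of work that bear on it.

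\textit{\underline{Admissibility of GLR tests}:} The closest work is by Marden and Perlman \cite{MP}, who characterized, for real data, the tests that are admissible \textit{among invariant tests}. The GLR test is one of them at the usual levels. See \cite{Marden} for an extension and \cite{Tsai} for a discussion of other tests in the same problem. These results do not exclude a noninvariant improvement, a phenomenon known from other problems \cite{Portnoy}. Admissibility among all tests is available for Hotelling's test and its relatives \cite{Stein,KS}, and for certain regression problems with known variance \cite{AP}. The familiar examples of dominated likelihood ratio tests exploit a false alarm probability that varies over the null hypothesis \cite{PW}, whereas here it is constant.

\textit{\underline{Shrinkage of nuisance parameters}:} Brown \cite{Brown90} and Spiess \cite{Spiess} showed that, with random covariates, James--Stein shrinkage \cite{JS} of their coefficients can improve the least squares estimate of a scalar. Hoff and Yu \cite{HY} and Sengupta and Janson \cite{SJ} use the nuisance coefficients to divide the level unequally between the two tails of the $t$ test, gaining power at favorable parameter values. Admissibility in dimensions one and two is connected with recurrence \cite{Brown71}, and an unknown variance makes it harder to prove; see \cite{LK} for confidence sets.

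Theorem~\ref{th:main} answers the question for all sample sizes at which the GLR test is nontrivial and all levels up to $0.3$. Kelly's detector is admissible with two sensors and not with more. The analysis of covariance test is admissible with one or two Gaussian covariates and not with more. Section~III proves admissibility. Section~IV shows that in higher dimensions the improvement can be large, and Section~V carries the improvement over to the combined criterion of \cite{Moustakides}.

\section{Adaptive Detection and Admissibility}
\subsection{The Model and the GLR Test}
Let $\bF=\mathbb{R}$ and $d=1$, or $\bF=\mathbb{C}$ and $d=2$. We write $\langle f,g\rangle=f^Hg$. We observe $y\in\bF^n$ and $Z\in\bF^{n\times p}$, where $p\ge1$, $\nu=n-p\ge2$ and
\begin{equation}
y=au+Zh+\sigma\xi;\qquad \bH_0:a=0,\qquad \bH_1:a\ne0.
\label{eq:model}
\end{equation}
The unit vector $u$ is known. The rows of $Z$ are independent zero-mean Gaussian vectors, circular if $d=2$, with covariance $\Omega>0$. The $dn$ real coordinates of $\xi$ are independent standard Gaussians, independent of $Z$. The parameters $a\in\bF$, $h\in\bF^p$, $\sigma>0$ and $\Omega$ are unknown, so the covariance of the $p+1$ channels is arbitrary. Kelly's problem with $p+1$ sensors and $n-1$ training vectors takes this form after a known change of coordinates. So does the two-group analysis of covariance with $n+1$ subjects, after removal of the grand means.

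Put $D=dp$ and $M=d\nu$. Let $\Pi$ be the projection on the columns of $Z$, let $\Pi^\perp=I-\Pi$, and define
\begin{equation}
\rho=|\Pi^\perp u|^2,\qquad R=|\Pi^\perp y|,\qquad e=\Pi^\perp y/R,\qquad X=\langle u,e\rangle/\sqrt\rho .
\end{equation}
The generalized likelihood ratio is $(1-|X|^2)^{-dn/2}$, so the GLR test is $\phi=\ind{|X|>c}$. Under $\bH_0$, $|X|^2$ is ${\rm Beta}(d/2,(M-d)/2)$. The test therefore has a constant false alarm rate (CFAR) $\alpha\in(0,1)$, which determines $c$.

We will use two standard facts. Let $C=(Z^HZ)^{-1/2}$, $Q=ZC$ and $\xi_1=Q^H\xi$. First, $Q$ is a uniform orthonormal frame independent of $C$. Hence
\begin{equation}
w=Q^Hu=\sqrt{1-\rho}\,\omega,\qquad \rho\sim{\rm Beta}(M/2,D/2),
\end{equation}
where $\omega$ is uniform on the unit sphere of $\bF^p$, $\xi_1$ is standard Gaussian, and $\rho,\omega,C,\xi_1$ are independent. Second, take $\sigma=1$ and condition on $Z$. Then $(R,e)$ is independent of $\xi_1$. Under $\bH_0$, $R\sim\chi_M$ and $e$ is an independent uniform unit vector in the range of $\Pi^\perp$. Under $\bH_1$ this law is multiplied by
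\begin{equation}
\exp\{\sqrt\rho\,R\re(\bar aX)-\rho|a|^2/2\}.
\label{eq:lr}
\end{equation}
Finally, for $\zeta$ uniform on the unit elements of $\bF$, we set
\begin{equation}
\kappa(s)=\Exp\exp(s\re\zeta)=\sum_{j\ge0}\frac{(s^2/4)^j}{j!\,(d/2)_j}.
\label{eq:kappa}
\end{equation}
This is $\cosh s$ for $d=1$ and the Bessel function $I_0(s)$ for $d=2$.

\subsection{The Main Result}
Competing tests may be randomized, and need be neither invariant nor CFAR.

\begin{theorem}\label{th:main}
In the model \eqref{eq:model} let $p\ge1$, $n\ge p+2$ and $0<\alpha\le0.3$. The GLR test is admissible if and only if $D\le2$. When $D\le2$, every test with false alarm probability at most $\alpha$ throughout $\bH_0$, and power at least that of $\phi$ throughout $\bH_1$, equals $\phi$ almost everywhere.
\end{theorem}

\textit{Remark 1:} The proof of admissibility keeps $\Omega$ fixed, so it covers competitors that know $\Omega$. The proof of inadmissibility for $D\ge3$ is valid for every $\alpha\in(0,1)$.

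\section{Optimality of the GLR Test When $D\le2$}
We start from Blyth's method \cite{Blyth} of truncating an improper prior. The use of improper priors on the signal-to-noise ratio in this problem goes back to \cite{MP}. With $\delta=|a|/\sigma$, the GLR test turns out to be formally Bayes for a whole curve of priors
\begin{equation}
\sigma^{-k}\delta^{-2\gamma(k)}\,dh\,\dl{\sigma}\,\dl{\delta}.
\label{eq:prior}
\end{equation}
Truncation in $h\in\mathbb{R}^2$ calls for $k$ close to 2, while integrability at $\sigma=0$ is evident only for $k<0$. We connect the two by analytic continuation in $k$. This is possible because the power gain of a dominating test is nonnegative.

\subsection{A Curve of Priors}
Let $m=(M+k)/2$ and $F(z)={}_2F_1(-\gamma,m;d/2;z)$. For $0<\gamma<1$ all nonconstant terms of this series are negative.

\begin{lemma}\label{lem:curve}
Let $\alpha\le0.3$. There is a function $\gamma(k)$, analytic in a neighborhood of $[0,2]$ and real for real $k$, for which $F(c^2)=0$. On $[0,2]$ it satisfies
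\begin{equation}
0<\gamma<1,\qquad \gamma'<0,\qquad k|\gamma'|<2(1-\gamma).
\label{eq:curve}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Under $\bH_0$, the event $|X|^2>d/M$ has probability $(1-1/\nu)^{\nu-1}>0.36$ if $d=2$. If $d=1$ its probability is $\Pro(|t_{\nu-1}|>1)$, which by Jensen's inequality is at least the Gaussian value $0.317\ldots$ Hence $Mc^2>d$.

Fix $k\in[0,2]$. At $\gamma=0$ we have $F(c^2)=1$, and at $\gamma=1$ we have $F(c^2)=1-2mc^2/d<0$. In the case $d=1$, $\nu=2$ we have $c\ge\cos(0.15\pi)$, so already at $\gamma=1/2$ we get $F(c^2)\le1-c\,{\rm artanh}\,c<0$. In all cases there is therefore a root $\gamma\in(0,1)$ with $m-\gamma-d/2>0$.

Consider any such root and let $\varpi(z)=z^{d/2-1}(1-z)^{m-\gamma-d/2}$. The hypergeometric equation reads $\mathcal{L}F=0$, where
\[
\mathcal{L}f=z(1-z)f''+[d/2-(m-\gamma+1)z]f'+\gamma mf=\varpi^{-1}\big(z(1-z)\varpi f'\big)'+\gamma mf.
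\]
Differentiation in the parameters gives $\mathcal{L}\partial_mF=zF'-\gamma F$ and $\mathcal{L}\partial_\gamma F=-zF'-mF$. Multiply by $F\varpi$ and integrate by parts over $(0,c^2)$. Since $F(c^2)=0$ and $F'(c^2)<0$, the pair $(\partial_mF,\partial_\gamma F)$ at $z=c^2$ is a positive multiple of $(-\gamma-b,\,b-m)$, where
\[
b=-\frac{\int zFF'\varpi\,dz}{\int F^2\varpi\,dz}=\frac{\int F^2(z\varpi)'\,dz}{2\int F^2\varpi\,dz}\in(0,d/4].
\]
Here positivity follows from the first expression and the upper bound from the second. As $m\ge d$, we obtain $\partial_\gamma F<0$. The root is thus unique, it is analytic in $k$ by the implicit function theorem, and
\[
0<-m\frac{d\gamma}{dm}=\frac{m(\gamma+b)}{m-b}<\frac43\cdot\frac32=2.
\]
The first two terms of the series give $2\gamma mc^2/d\le1$. Hence $\gamma m<M/2$, that is, $k/2<m(1-\gamma)$. Since $\gamma'=\frac12d\gamma/dm$, this proves \eqref{eq:curve}.
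\end{IEEEproof}

Let $c_1=(1+c)/2$ and $\chi(t,x)=1-\ind{t>T,\,x\ge c_1}$, with $T\ge1$ to be chosen. For $r\sim\chi_M$ define
\begin{equation}
B_k(x)=\int_0^\infty t^{-2\gamma(k)}\,\Exp\Big[r^k\big\{\chi(t,x)\exp(-t^2/2)\kappa(trx)-1\big\}\Big]\dl{t},\qquad 0\le x\le1.
\end{equation}
For $x<c_1$, termwise integration of \eqref{eq:kappa}, with $\Exp r^{k+2j}=2^j(m)_j\Exp r^k$, gives
\begin{equation}
B_k(x)=2^{-\gamma-1}\Gamma(-\gamma)\,\Exp[r^k]\,F(x^2).
\label{eq:B}
\end{equation}
For $k\in[0,2]$ the right side increases in $x$ and has a simple zero at $c$. On $[c_1,1]$ the function $B_k$ is also increasing, and as $T\to\infty$ the value $B_k(c_1)$ increases to the positive number given by \eqref{eq:B}. By compactness we can fix $T$ so that $B_k(c_1)>0$ for all $k\in[0,2]$. Then $B_k(x)/(x-c)$ lies between two positive constants. Continuity on each of the two pieces shows that
\begin{equation}
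\log\frac{B_k(x)}{x-c}\ \text{ is analytic in $k$ and bounded, uniformly in $x$, on a neighborhood of $[0,2]$.}
\label{eq:logB}
\end{equation}

\subsection{A Continuation Lemma}
The next lemma adapts the theorem of Pringsheim and Landau on singularities of positive transforms \cite{Widder} to exponents that are not linear in the parameter. Primes denote derivatives in $k$.

\begin{lemma}\label{lem:landau}
Let $\mu$ be a positive measure and $x(s)\ge0$. Let $f(k,s)$ be analytic in a disc centered at $k_0\in\mathbb{R}$ and real for real $k$. Suppose that, for some $b>0$ and all $s$,
\[
|f'(k,s)|\le(1+x(s))/b\ \text{ in the disc},\qquad f'(k_0,s)\ge bx(s)-1/b.
\]
If $G$ is analytic in the disc and $\int\exp f(k,s)\,\mu(ds)=G(k)$ for real $k<k_0$ in the disc, then this equality holds in a real neighborhood of $k_0$.
\end{lemma}

\begin{IEEEproof}
After multiplying both sides by $\exp\{(b+1/b)k\}$ we may assume $f'(k_0,s)\ge b(1+x(s))$. By Cauchy's estimates there is a constant $L$ such that, at every real $k_1$ close to $k_0$, the Taylor coefficients $a_j(s)$ of $f$ satisfy $a_1>0$ and $|a_j|\le L^{j-1}a_1$ for $j\ge2$.

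Let $\theta(z)=\epsilon\sum_{i\ge1}z^i/i^2$. The coefficients of $\theta^2$ are at most $14\epsilon$ times those of $\theta$, so the coefficients of $\theta^j$ are at most $(14\epsilon)^{j-1}$ times those of $\theta$. Choose $\epsilon$ small, with $14\epsilon L\le1/2$, and set $k_1=k_0-\epsilon/2$. Then $\sum_{j\ge1}a_j\theta(z)^j$ has nonnegative coefficients, and hence so does $\exp f(k_1+\theta(z),s)$.

By Tonelli's theorem we may integrate the last series termwise for $0\le z<1$. For small $z$ the sum is $G(k_1+\theta(z))$. This function is analytic in the unit disc, so the series converges to it for all $0\le z<1$. Since $k_1+\theta(1)>k_0$, the claim follows.
\end{IEEEproof}

\subsection{Proof of Admissibility}
\begin{IEEEproof}[Proof of Theorem~\ref{th:main} for $D\le2$]
Fix $\Omega$. Let $\psi$ be the difference between a test with the properties stated in the theorem and $\phi$. Then $|\psi|\le1$ and $(|X|-c)\psi\le0$. We have $\Exp\psi\ge0$ under $\bH_1$ and, by continuity in $a$, $\Exp\psi=0$ under $\bH_0$.

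With $\hat h=CQ^Hy$, the data are determined by $(Z,e,R,\hat h)$. We write $\psi(R,\hat h)$, suppressing $Z$ and $e$. Let $\Psi(R,\hat h)$ be the average of $|\psi|$ over uniform $e$; it also depends on $Z$. We must prove that $\Psi=0$ almost everywhere. For some constant $L$ and all $s>0$, the set $\big||X|-c\big|\le s$ has null probability at most $Ls$ given $Z$. Taking $s=\Psi/(2L)$ gives
\begin{equation}
\Psi^2\le4L\int|\psi|\,\big||X|-c\big|\,de .
\label{eq:margin}
\end{equation}

\textit{Step 1: A signed mixture and its moments.} Take $a=\sigma\delta\zeta$ with $\delta\ge0$ and $\zeta$ an independent uniform unit of $\bF$. Then $R=\sigma r$ and $\hat h=h+\sigma v$, where
\[
re=\Pi^\perp(\delta\zeta u+\xi),\qquad v=C(\delta\zeta w+\xi_1).
\]
The law $\Pro_\delta$ of $(Z,e,r,v)$ does not depend on $(h,\sigma)$. With $t=\delta\sqrt\rho$ and $\chi=\chi(t,|X|)$ define
\begin{equation}
\sM_k[f]=\int_0^\infty\delta^{-2\gamma(k)}\big(\Exp_\delta[\chi f]-\Exp_0[f]\big)\dl{\delta}.
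\end{equation}
By \eqref{eq:lr} and the change of variable from $\delta$ to $t$, every bounded $f(Z,e)$ satisfies
\begin{equation}
\sM_k[r^kf]=\Exp_0\big[\rho^{\gamma(k)}B_k(|X|)f\big].
\label{eq:MB}
\end{equation}

We bound $\sM_k$ for complex $k$ near a given point $k_*\in[0,2]$. Choose $\gamma_-<\gamma(k_*)<\gamma_+<\min(1,2\gamma_-)$ and define the positive measure
\[
\sN[f]=\Exp_0\big[\exp(|\xi|)f\big]+\int_1^\infty\delta^{-2\gamma_-}\,\Exp_0\Big[\exp\big(Tr+c_1tr-t^2/2\big)f\big(Z,e,r,C(\delta\zeta w+\xi_1)\big)\Big]\dl{\delta},
\]
where $|\xi|^2=r^2+|\xi_1|^2$. Under $\sN$ the direction $e$ is uniform given $(Z,r,v)$. For $\delta\le1$ we have $\chi=1$ and
\begin{equation}
|d\Pro_\delta/d\Pro_0-1|=\big|\exp(-\delta^2/2)\kappa(\delta|\langle u,\xi\rangle|)-1\big|\le\delta^2\exp(|\xi|).
\label{eq:smalldelta}
\end{equation}
For $\delta>1$ we use \eqref{eq:lr} and the fact that $t|X|\le T+c_1t$ wherever $\chi=1$. It follows that, near $k_*$, $\sM_k$ has a bounded density with respect to $\sN$ that is analytic in $k$.

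In this section $\lesssim$ denotes inequality up to a constant that may depend on $n,p,c,\Omega,k_*$. Put $r_*=r^3+r^{-1}$. Since $c_1tr\le c_1(t^2+r^2)/2$, integration of $r_*(1+|v|)^i$ against $\sN$ with $Z$ held fixed gives at most a constant times
\[
(1+\|C\|)^i\Big(1+\int_1^\infty\delta^{i-2\gamma_-}\exp\{-(1-c_1)\rho\delta^2/2\}\dl{\delta}\Big),\qquad i=1,2.
\]
For $i=2$ the second factor is $\lesssim\rho^{\gamma_--1}$. For $i=1$ it is $\lesssim\rho^{-s/2}$, where we choose $\max(0,1-2\gamma_-)<s<1-\gamma_+$. Now $C$ and $\rho$ are independent. Because $\nu\ge2$, the inverse Wishart matrix $C^2$ has a finite mean, and $\rho^{-1}$ has finite moments of all orders below one. Using the Cauchy--Schwarz inequality for the second assertion, we conclude that
\begin{equation}
\sN\big[r_*(1+|v|)^2\big]<\infty,\qquad
\sN\big[r_*(1+|v|)\sqrt{j(Z)}\,\big]\lesssim\big(\Exp[\rho^{\gamma_+}j(Z)]\big)^{1/2}\quad\text{for all }j\ge0.
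\label{eq:moments}
\end{equation}

\textit{Step 2: Two identities.} Let $g:\bF^p\to[0,1]$ be Lipschitz with compact support, and let $\|\cdot\|_2$ be the norm of $L^2(d\hat h)$. Define
\[
A(\delta,\sigma)=\Exp_\delta\Big[\chi\int\psi(\sigma r,\hat h)\,g(\hat h-\sigma v)^2\,d\hat h\Big].
\]
This is the expectation of $\chi\psi$ at the parameter $(\sigma\delta\zeta,h,\sigma)$, averaged over $\zeta$ and integrated against $g(h)^2dh$. Since $\psi\le0$ where $\chi=0$, we have $\chi\psi\ge\psi$. Therefore
\begin{equation}
0\le A(\delta,\sigma)\le\|g\|_2^2,\qquad A(0,\sigma)=0 .
\label{eq:Apos}
\end{equation}
Write the inner integral as $\psi_g(\sigma r)+\Delta(\sigma)$, where $\psi_g(R)=\int\psi(R,\hat h)g(\hat h)^2d\hat h$. With
\[
N(R)=\|\Psi(R,\cdot)g\|_2,\qquad \lambda(\sigma)=\|g(\cdot-\sigma v)-g\|_2\le\sigma|v|\,\|\nabla g\|_2,
\]
we have
\begin{equation}
\int|\Delta(\sigma)|\,de\le\int\Psi(\sigma r,\hat h)\,\big|g(\hat h-\sigma v)^2-g(\hat h)^2\big|\,d\hat h\le2N(\sigma r)\lambda(\sigma)+\lambda(\sigma)^2.
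\label{eq:Delta}
\end{equation}
Let $\mathcal{I}_0=(0,1]$ and $\mathcal{I}_1=(1,\infty)$, and for $i=0,1$ set
\begin{align*}
\cA_i(k)&=\int_{\mathcal{I}_i}\int_0^\infty\sigma^{-k}\delta^{-2\gamma(k)}A(\delta,\sigma)\dl{\delta}\dl{\sigma},&
\cE_i(k)&=\int_{\mathcal{I}_i}\sigma^{-k}\sM_k[\Delta(\sigma)]\dl{\sigma},\\
\cJ_i(k)&=-\Exp_0\Big[\rho^{\gamma(k)}B_k(|X|)\int_{\mathcal{I}_i}R^{-k}\psi_g(R)\dl{R}\Big],&
\cC(k)&=\sM_k\Big[r^k\int_1^rR^{-k}\psi_g(R)\dl{R}\Big].
\end{align*}
For real $k$ the integrands of $\cA_i$ and $\cJ_i$, the sign included, are nonnegative. By \eqref{eq:moments}, $\cC$ is analytic near $[0,2]$. Since $A(0,\sigma)=0$, the integral over $\delta$ in $\cA_i$ equals $\sigma^{-k}\sM_k[\psi_g(\sigma r)+\Delta(\sigma)]$. Fubini's theorem, the substitution $R=\sigma r$ and \eqref{eq:MB} now give
\begin{align}
\cA_0+\cJ_0&=\cE_0+\cC\qquad\text{for $k<0$ close to $0$},\label{eq:id0}\\
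\cA_1+\cJ_1&=\cE_1-\cC\qquad\text{for }0<k\le2.\label{eq:id1}
\end{align}
In these ranges all integrals converge absolutely, because $\psi_g$ and $\Delta$ are bounded. Also, for real $k>0$ near $k_*$, \eqref{eq:logB} and \eqref{eq:margin} give
\begin{equation}
\cK_g(k):=\Exp\Big[\rho^{\gamma_+}\int_0^\infty R^{-k}N(R)^2\dl{R}\Big]\lesssim\cJ_0(k)+\cJ_1(k).
\label{eq:K}
\end{equation}

\textit{Step 3: Identity \eqref{eq:id0} persists up to $k=2$.} Let $k_0\in[0,2]$ be the right end of the largest interval on which \eqref{eq:id0} holds with convergent integrals. Suppose $k_0<2$ and take $k_*=k_0$. We claim that
\begin{equation}
\int_0^1\sigma^{-s}\,\sN\big[(1+|v|)N(\sigma r)\big]\dl{\sigma}<\infty\qquad\text{for all }s<k_0/2.
\label{eq:half}
\end{equation}
For $s<0$ this is clear. Otherwise choose $k_1\in(2s,k_0)$ close to $k_0$. By the Cauchy--Schwarz inequality, $\int_0^1\sigma^{-s}N(\sigma r)d\sigma/\sigma$ is at most a constant times $r^{k_1/2}(\int R^{-k_1}N^2dR/R)^{1/2}$. The claim follows from \eqref{eq:moments}, since $\cK_g(k_1)<\infty$ by \eqref{eq:K}.

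Because $k_0-1<k_0/2$ and $k_0<2$, relations \eqref{eq:moments}, \eqref{eq:Delta} and \eqref{eq:half} show that $\cE_0$ is analytic in a disc centered at $k_0$.

Next we split $\cA_0$. By Lemma~\ref{lem:curve} we can choose $b_1,b_2>0$ such that, at $k_0$,
\[
4b_1(1-\gamma)>k_0,\qquad 2b_1|\gamma'|<1,\qquad 2b_2\gamma>k_0 .
\]
The part of $\cA_0$ with $\delta>\sigma^{-b_2}$ is analytic near $k_0$, because $A$ is bounded. For $\delta\le1$, \eqref{eq:smalldelta} and \eqref{eq:Apos} give
\[
A(\delta,\sigma)\le\delta^2\,\|g\|_2\,\sN[N(\sigma r)+\lambda(\sigma)].
\]
Since $k_0-2b_1(1-\gamma)<k_0/2<1$, \eqref{eq:half} shows that the part with $\delta<\sigma^{b_1}$ is also analytic near $k_0$. To the left of $k_0$, the sum of $\cJ_0$ and the remaining part of $\cA_0$ therefore agrees with a function analytic at $k_0$.

Both summands have the form required in Lemma~\ref{lem:landau}. In the remaining part of $\cA_0$ we take $x=\log(1/\sigma)$ and $f=kx-2\gamma(k)\log\delta$. There $-b_1x\le\log\delta\le b_2x$, so $|f'|\lesssim x$ and $f'(k_0)\ge(1-2b_1|\gamma'|)x$. In $\cJ_0$ we take
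\[
x=\log\frac1R+\log\frac1\rho,\qquad f=k\log\frac1R-\gamma(k)\log\frac1\rho+\log\frac{B_k(|X|)}{|X|-c},
\]
and the hypotheses follow from $\gamma'<0$ and \eqref{eq:logB}. The lemma, applied on the disjoint union of the two measure spaces, extends \eqref{eq:id0} beyond $k_0$. This contradiction shows that $k_0=2$.

\textit{Step 4: Removing the weight.} Take $k_*=2$. Add \eqref{eq:id0} and \eqref{eq:id1}, and discard $\cA_0+\cA_1\ge0$. For $k<2$ close to 2 we find that $\cK_g(k)<\infty$ and
\begin{equation}
\cK_g(k)\lesssim\sN\Big[\int_0^\infty\!\!\int\sigma^{-k}\,\Psi(\sigma r,\hat h)\,\big|g(\hat h-\sigma v)^2-g(\hat h)^2\big|\,d\hat h\dl{\sigma}\Big],
\label{eq:apriori}
\end{equation}
with a constant independent of $g$ and $k$.

Choose $g=g_\epsilon=\min\{1,(1-\epsilon\log|h|)_+\}$, which tends to 1 pointwise as $\epsilon\to0$. Here we use $D\le2$, which gives $\|\nabla g_\epsilon\|_2^2\le2\pi\epsilon$ and $\|g_\epsilon\|_2^2\le\pi\exp(2/\epsilon)$. Use the first bound for $\sigma|v|\le\exp(1/\epsilon)$, and $\lambda\le2\|g_\epsilon\|_2$ otherwise. This yields
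\begin{equation}
\int_0^\infty\sigma^{-k}\lambda(\sigma)^2\dl{\sigma}\lesssim(1+|v|)^2\qquad\text{for }2-2\epsilon\le k\le2-\epsilon,
\label{eq:energy}
\end{equation}
uniformly in small $\epsilon$.

Write $\cK_\epsilon=\cK_{g_\epsilon}(2-\epsilon)$. Insert \eqref{eq:Delta} in \eqref{eq:apriori}, apply the Cauchy--Schwarz inequality in $\sigma$, and use \eqref{eq:energy} and \eqref{eq:moments}. We obtain $\cK_\epsilon\lesssim\sqrt{\cK_\epsilon}+1$, so $\cK_\epsilon$ is bounded. By Fatou's lemma,
\begin{equation}
\Exp[\rho^{\gamma_+}j(Z)]\le\liminf_{\epsilon\to0}\cK_\epsilon<\infty,\qquad\text{where }\ j(Z)=\int_0^\infty\!\!\int R^{-2}\Psi^2\,d\hat h\dl{R}.
\label{eq:fatou}
\end{equation}

We now use \eqref{eq:apriori} a second time. Its inner double integral is at most twice the inner product, in $L^2(d\hat h\,d\sigma/\sigma)$, of
\[
\sigma^{-1}\Psi(\sigma r,\hat h)\qquad\text{and}\qquad\sigma^{\epsilon-1}\big|g_\epsilon(\hat h-\sigma v)-g_\epsilon(\hat h)\big|.
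\]
The first function does not depend on $\epsilon$ and has norm $r\sqrt{j(Z)}$. The second has norm $\lesssim1+|v|$ by \eqref{eq:energy} and tends to zero pointwise, hence weakly. So the inner product tends to zero. It is dominated by a multiple of $r(1+|v|)\sqrt{j(Z)}$, which is $\sN$-integrable by \eqref{eq:moments} and \eqref{eq:fatou}. Thus $\cK_\epsilon\to0$, and \eqref{eq:fatou} gives $\Psi=0$ almost everywhere.
\end{IEEEproof}

\section{Uniform Improvement When $D\ge3$}
For $D\ge3$ we can dominate the GLR test and, at the same time, retain the detections of a second test of our choice that has a smaller level. Call a test \textit{even} if it is unchanged when $[y,Z]$ is multiplied on the left by $I-2uu^H$. In Kelly's problem this operation changes the sign of the vector under test.

\begin{theorem}\label{th:absorb}
There is an absolute constant $K$ with the following property. Let $D\ge3$, $n\ge p+2$, $0<\alpha<1$ and $\Lambda\ge\max\{2n,1/c,1/(1-c)\}$. Let $\phi_1$ be any even CFAR test with false alarm probability $\eta\le\alpha\Lambda^{-K}$. Then there is a CFAR test $\phi^*$ of level $\alpha$ that is strictly more powerful than the GLR test at every point of $\bH_1$, and satisfies $\phi^*\ge\phi_1$ on the set $\{|y|\le\Lambda R\}$.
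\end{theorem}

The choice $\phi_1=0$ completes the proof of Theorem~\ref{th:main}.

\subsection{Moving the Threshold}
Let $\wp$ be the $p$-value of $|X|$, so that the GLR test rejects for $\wp<\alpha$, and let now $\zeta=X/|X|$. For $\rho_0\in(0,1)$ define
\begin{equation}
U=\frac{R\,\langle\Pi u,y\rangle}{|y|^2},\qquad
\phi_\epsilon=1\ \text{ if and only if }\ \wp<\alpha\big(1+\epsilon\,\ind{\rho\le\rho_0}\re(\bar\zeta U)\big).
\end{equation}
As in \cite{HY,SJ}, the level is shared unequally among the phases of $X$. The direction $U$ is of James--Stein type. With $q=R^2/|y|^2$ we have $|U|^2\le\min(q,1/4)$.

Let $\Lambda\ge\max\{2n,1/c,1/(1-c),1/\rho_0,1/(1-\rho_0)\}$, so that $\Lambda\ge8$. We write $f\preceq g$ when $f\le\Lambda^Lg$ for an absolute constant $L$. After multiplying $y$ by a scalar we may take $\sigma=1$ and $a>0$. All power calculations are conditional on $Z^HZ$. Set
\[
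\beta=C^{-1}h,\qquad t=a\sqrt\rho,\qquad A=a\sqrt{1-\rho},\qquad \tau=tR,\qquad b=Q^Hy=\beta+\xi_1+A\omega .
\]
Let $\bar\Exp$ denote expectation over the event $\rho\le\rho_0$, with $\rho,\omega,\xi_1$ as in Section~II and $R\sim\chi_M$ independent of them. Put
\[
W=\bar\Exp\exp(c\tau-t^2/2),\qquad S=\Exp\big[(1+|\beta+\xi_1+a\omega|^2)^{-1}\big].
\]

\begin{lemma}\label{lem:gain}
Let $D\ge3$. There is an absolute constant $K_0\ge6$ such that, for $0<\epsilon\le\Lambda^{-K_0}$, the test $\phi_\epsilon$ is even and CFAR of level $\alpha$, differs from $\phi$ only where $\rho\le\rho_0$ and $\big||X|-c\big|\le6\Lambda\epsilon$, and satisfies
\[
\Exp_a[\phi_\epsilon-\phi]\succeq\alpha\epsilon\,WS\min(a,1)^2>0 .
\]
\end{lemma}

\begin{IEEEproof}
The null density of $|X|$ is $f(x)\propto x^{d-1}(1-x^2)^{(M-d)/2-1}$. For $|x-c|\le\Lambda^{-3}$ we have $|(\log f)'|\le\Lambda^3$, hence $f(x)\ge f(c)/3$. For $x>c$ we have $f(x)\le f(c)c^{-1}(1-x^2)^{-1/2}$, hence $\alpha\le2\Lambda f(c)$. The point $x(s)$ with $p$-value $\alpha(1+s)$ therefore exists for $|s|\le2\epsilon$, and $|x(s)-c|\le6\Lambda|s|$. Under $\bH_0$ the variables $\wp$, $\zeta$ and $(\rho,U)$ are independent and the first two are uniform, so the level is $\alpha$. The reflection $I-2uu^H$ changes the signs of both $X$ and $U$, so the test is even.

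By \eqref{eq:lr}, $\Exp_a[\phi_\epsilon-\phi]=\alpha(\epsilon G_1+G_2)$, where
\begin{gather*}
G_1=\bar\Exp\big[\exp(-t^2/2)\kappa'(c\tau)\re U\big],\qquad G_2=\bar\Exp\big[\exp(-t^2/2)\varrho(\tau,U)\big],\\
\varrho(\tau,U)=\Exp_\zeta\int_0^{\epsilon\re(\bar\zeta U)}\big\{\exp(\tau x(s)\re\zeta)-\exp(\tau c\re\zeta)\big\}ds .
\end{gather*}

\textit{The sign of $G_1$.} Fix $R$, and regard $q=R^2/(R^2+|b|^2)$ as a function of $b\in\mathbb{R}^D$. The field $qb/R$ has divergence at least $(D-2)q/R$. Also $|\nabla\log q|\le1/R$, so for $b_0=\beta+\xi_1$ and $0<s\le A$,
\[
q(b_0+s\omega)\ge\exp\{-(A-s)/R\}\,q(b_0+A\omega)\ge(s/A)^{A/R}\,q(b_0+A\omega).
\]
The divergence theorem on the ball with center $b_0$ and radius $A$ gives
\begin{equation}
\frac{\Exp_\omega\re U}{\sqrt{1-\rho}}\ge\frac{D-2}{R}\int_0^A\Big(\frac sA\Big)^{D-1}\Exp_\omega q(b_0+s\omega)\,ds\ge\frac{(D-2)A}{DR+A}\,\Exp_\omega q(b_0+A\omega).
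\label{eq:flux}
\end{equation}
Let $\bar q$ be the mean of $q$ given $(\rho,R)$. We have $0\le a-A\le t$, and $1+|f+g|^2\le2(1+|f|^2)(1+|g|^2)$ for any vectors $f,g$. Hence
\begin{equation}
\frac{\min(1,R^2)}{2(1+t^2)}\,S\le\bar q\le2(1+t^2)\max(1,R^2)\,S .
\label{eq:qbar}
\end{equation}

\textit{The size of $G_1$.} Weight $\bar\Exp$ by $W^{-1}\exp(c\tau-t^2/2)$ to obtain a probability $\tilde\Pro$. Under it $(t,R)$ has density proportional to
\[
(tR)^{M-1}H(t)\exp\{-(t^2-2ctR+R^2)/2\},\qquad H(t)=(1-t^2/a^2)^{D/2-1}\ind{t\le a\sqrt{\rho_0}}.
\]
The quadratic form is at least $(1-c)(t^2+R^2)$, and $H$ is nonincreasing. Rescaling $(t,R)$ by $(1-1/(2M))^{1/2}$ therefore shows that
\begin{equation}
\tilde\Exp\exp\{(1-c)(t^2+R^2)/(4M)\}\le(1-1/(2M))^{-M}\le2 .
\label{eq:tail}
\end{equation}
Given $t$, $R$ is stochastically larger than $\chi_M$, so $\tilde\Pro(R\le1/2)\le1/8$. Let $t_1=\min(1,a\sqrt{\rho_0/D})$. On $[0,t_1]$ we have $1/4\le H(t)\exp(-t^2/2)\le1$, and the rest of the marginal density of $t$ is $t^{M-1}$ times an increasing function. So $\tilde\Pro(t\le t_1/8)\le1/16$. With probability at least $1/2$ we thus have $1/2\le R\preceq1$ and $\min(a,1)\preceq t\preceq1$.

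The behavior of $\kappa'$ at $0$ and $\infty$ gives $\kappa'(s)\succeq s(1+s)^{-2}\exp(s)$ for $s>0$. Together with \eqref{eq:flux} and \eqref{eq:qbar}, this yields
\[
G_1\succeq WS\min(a,1)^2.
\]

\textit{The size of $G_2$.} It remains to show that $|G_2|\preceq\epsilon^2WS\min(a,1)^2$. We have $|\varrho|\le6\Lambda\epsilon^2q\tau\exp\{(c+6\Lambda\epsilon)\tau\}$. By \eqref{eq:qbar} and \eqref{eq:tail} this gives $|G_2|\preceq\epsilon^2WS$, which suffices for $a\ge1/\Lambda$.

For $a\le1/\Lambda$ we change measure so that $b=\beta+\xi_1$, obtaining
\[
G_2=\bar\Exp_0\big[\exp\{a\re\langle w,\xi_1\rangle-a^2/2\}\,\varrho(a\sqrt\rho R,U)\big].
\]
This expression vanishes at $a=0$. It is even in $a$, as we see by replacing $\omega$ with $-\omega$ and using $\varrho(-\tau,-U)=\varrho(\tau,U)$. The function $\varrho$ and its first two derivatives in $\tau$ are $\preceq\epsilon^2q(1+|\tau|)\exp(|\tau|)$ in absolute value. Under the null law,
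\begin{equation}
q\le2(1+|\xi|^2)^2/(1+|\beta|^2),\qquad |\xi|^2=|\xi_1|^2+R^2\sim\chi^2_{dn},
\label{eq:qnull}
\end{equation}
and $\Exp[(1+|\xi|)^{8}\exp(2|\xi|/\Lambda)]\preceq1$. Taylor's formula gives $|G_2|\preceq\epsilon^2a^2W_0/(1+|\beta|^2)$, where $W_0=\Pro(\rho\le\rho_0)$. Finally $W\ge W_0/2$ and, by Jensen's inequality, $S\ge1/(2+D+|\beta|^2)$. Thus
\begin{equation}
W_0/(1+|\beta|^2)\preceq WS\qquad\text{for }a\le1/\Lambda,
\label{eq:WS}
\end{equation}
which completes the proof.
\end{IEEEproof}

\subsection{Adding a Second Test}
\begin{IEEEproof}[Proof of Theorem~\ref{th:absorb}]
Take $\rho_0=1-1/n$ and $\epsilon=\Lambda^{-K_0}$. Since $\Exp\rho\le1-2/n$, Markov's inequality gives $W_0\ge1/n$. Let $E$ be the indicator of $\{|y|\le\Lambda R\}$, so that $E\le\Lambda^2q$. Let $Y$ be the indicator of $\{\rho\le\rho_0,\ 1-2\epsilon\le\wp/\alpha\le1-\epsilon\}$. Note that $Y=1$ implies $\phi_\epsilon=1$.

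The matrix $\cT=[y,Z]^H[y,Z]$ is complete and sufficient under $\bH_0$. Hence $\Exp_0[\phi_1|\cT]=\eta$ and $\Exp_0[Y|\cT]=\alpha\epsilon W_0$. Define $\phi^*=\phi_\epsilon+f$, where
\[
f=E\big\{\phi_1(1-\phi_\epsilon)-\vartheta Y(1-\phi_1)\big\},\qquad
\vartheta=\frac{\Exp_0[\phi_1(1-\phi_\epsilon)|\cT]}{\Exp_0[Y(1-\phi_1)|\cT]}.
\]
For $K$ large we have $0\le\vartheta\le2n\eta/(\alpha\epsilon)\le1$. So $\phi^*$ is a test, and $\phi^*\ge\phi_1$ when $E=1$. Since $E$ is a function of $\cT$, we have $\Exp_0[f|\cT]=0$, and $\phi^*$ is CFAR of level $\alpha$.

By \eqref{eq:lr}, \eqref{eq:qbar} and \eqref{eq:tail},
\[
-\Exp_af\le\frac{2n\eta}{\alpha\epsilon}\Lambda^2\,\Exp_a[qY]\preceq\eta\,\bar\Exp\big[q\exp\{(c+12\Lambda\epsilon)\tau-t^2/2\}\big]\preceq\eta WS .
\]
For $a\le1/\Lambda$ we use that $f$ is even and has null mean zero:
\[
|\Exp_af|=\Big|\Exp_0\big[f\{\exp(-a^2/2)\cosh(a\re\langle u,\xi\rangle)-1\}\big]\Big|\le a^2\,\Exp_0\big[|f|(1+|\xi|^2)\exp(|\xi|/\Lambda)\big].
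\]
Here $|\xi|=|y-Zh|$ is a function of $\cT$, and $\Exp_0[|f|\,|\cT]\le2\eta\Lambda^2q$. By \eqref{eq:qnull} and \eqref{eq:WS} the right side is $\preceq a^2\eta WS$.

We conclude that $-\Exp_af\preceq\eta WS\min(a,1)^2$ for all $a>0$. If $K$ is a large enough absolute constant, this loss is less than half the gain guaranteed by Lemma~\ref{lem:gain}.
\end{IEEEproof}

\subsection{Example: The Size of the Improvement}
Estimating the covariance reduces the effective signal-to-noise ratio by the factor $\rho$ of Reed, Mallett and Brennan \cite{RMB}, which is close to $1-p/n$. In the following regime some or all of this loss is recovered, with no sacrifice of power elsewhere.

\begin{corollary}
Let $n\to\infty$ and $p/n\to\beta_0\in(0,1)$. Suppose that $\ell=\log(1/\alpha)$ satisfies $\ell/\log n\to\infty$ and $\ell/n\to0$. For all large $n$ there is a CFAR test $\phi^*$ of level $\alpha$, strictly more powerful than $\phi$ throughout $\bH_1$, with the following property. If $\Exp|Zh|^2/(dn\sigma^2)\to G<\infty$ and $|a|^2/(2\ell\sigma^2)\to\theta$, where
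\[
\Big(1-\beta_0+\frac{\beta_0^2}{\beta_0+G}\Big)^{-1}<\theta<\frac1{1-\beta_0},
\]
then the power of $\phi^*$ tends to 1 and the power of $\phi$ tends to 0.
\end{corollary}

\begin{IEEEproof}
The beta tail gives $Mc^2\sim2\ell$, so we can take $\Lambda=2n$ and $\eta=\alpha\Lambda^{-K}$. Then $\log(1/\eta)\sim\ell$. We weight the two components of $y$ by their inverse empirical variances, as in the recovery of inter-block information \cite{Yates}:
\[
z=\Pi^\perp y+\lambda\Pi y,\qquad\lambda=\frac{R^2/M}{|\Pi y|^2/D}.
\]
Let $\phi_1$ reject when $|\langle u,z\rangle|/|z|>c'$. The null law of $[y,Z]$ is invariant under left unitary multiplication, so $z/|z|$ is uniform. Thus $\phi_1$ is CFAR, it is even, and level $\eta$ corresponds to $dn\,c'^2\sim2\ell$. Let $\phi^*$ be the test of Theorem~\ref{th:absorb}.

Take $\sigma=1$, so that $|a|\to\infty$ and $|a|^2=o(n)$. In probability, $\rho\to1-\beta_0$, $R^2/M\to1$ and $|\Pi y|^2/(dn)\to\beta_0+G$. In particular $\Pro(|y|\le\Lambda R)\to1$. Both $|z|^2/(dn)$ and $\rho+\lambda(1-\rho)$ tend to $\rho^*=1-\beta_0+\beta_0^2/(\beta_0+G)$. Moreover
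\[
\langle u,z\rangle=a\{\rho+\lambda(1-\rho)\}+\langle\Pi^\perp u,\xi\rangle+\lambda\langle w,\beta+\xi_1\rangle .
\]
The last two terms are bounded in probability, because $\omega$ is uniform and independent of $\beta+\xi_1$. Hence $dn|\langle u,z\rangle|^2/(2\ell|z|^2)\to\theta\rho^*>1$. In the same way $M|X|^2/(2\ell)\to\theta(1-\beta_0)<1$.
\end{IEEEproof}

\textit{Remark 2:} For $G=0$ the lower limit is $\theta=1$, the threshold of the Neyman--Pearson test that knows all parameters. The gain is then 3\,dB for $\beta_0=1/2$, and it is unbounded as $\beta_0\to1$.

\section{Application to Retrospective Changepoint Detection}
We turn to the combined criterion of \cite{Moustakides}. Suppose that $u$ in \eqref{eq:model} is one of $L\ge2$ known unit vectors $u_1,\ldots,u_L$, no two of them proportional, and that its index must be estimated upon detection. Let $X_l$ and $\rho_l$ be the statistics associated with $u_l$. The GLR scheme estimates $\hat l=\arg\max_l|X_l|$ and detects when $|X_{\hat l}|>c$. Its performance is the probability of detecting with $\hat l$ correct.

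By \cite[Theorem 1]{Moustakides}, a GLR scheme over finitely many completely specified alternatives cannot be uniformly improved in this sense. With unknown amplitude and covariance the situation is different.

\begin{theorem}\label{th:joint}
Let $D\ge3$ and $n\ge p+2$. There is $c_0<1$, equal to 0 if the $u_l$ do not span $\bF^n$, for which the following holds. For each $c\in(c_0,1)$, some randomized detector combined with the estimator $\hat l$ has the same false alarm probability as the GLR scheme, and a strictly larger probability of correct detection/estimation for every $l$, every $a\ne0$ and every $h,\sigma,\Omega$.
\end{theorem}

\begin{IEEEproof}
For each $l$ choose a unit vector $f_l\perp u_l$ in the span of the waveforms, with $\langle u_j,f_l\rangle\ne0$ for all $j\ne l$. Choose a unit vector $e_l$ orthogonal to $u_l$ and $f_l$, and orthogonal to all waveforms if they do not span $\bF^n$. Let $V_l\perp u_l$ be a $\nu$-dimensional subspace containing $e_l$ and $f_l$. With $P_V$ the projection on $V$, set
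\[
c_0=\max_{j\ne l}|\langle u_j,e_l\rangle|/|P_{V_l}u_j|<1,
\]
and fix $c'\in(c_0,c)$.

Consider the compact space of pairs $(V,e)$, with $\dim V=\nu$ and $e$ a unit vector in $V$. Let $O_l$ be the open set on which $|\langle u_j,e\rangle|<c'|P_Vu_j|$ for all $j\ne l$. Let $\mathcal{G}_l$ be the group of unitary maps that fix $u_l$. The Haar probability that an element of $\mathcal{G}_l$ moves $(V,e)$ into $O_l$ is lower semicontinuous in $(V,e)$. It is a positive constant on $\{V\perp u_l\}$, since the group is transitive there and $(V_l,e_l)\in O_l$. By compactness there are $\pi_0>0$ and $\rho_0\in(0,1)$ such that it is at least $\pi_0$ whenever $|P_Vu_l|^2\le\rho_0$, for every $l$.

Let $\pi_l$ be the probability that $\hat l=l$ after a Haar element of $\mathcal{G}_l$ is applied to the data. Taking for $V$ the range of $\Pi^\perp$, we see that $\pi_l\ge\pi_0$ whenever $\rho_l\le\rho_0$ and $|X_l|\ge c'$. Let $\psi_l=\phi_\epsilon-\phi$ be the difference in Lemma~\ref{lem:gain} for $u=u_l$, with $\epsilon$ so small that $\psi_l$ vanishes outside this event. We detect with probability
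\[
\ind{|X_{\hat l}|>c}+\sum_{l=1}^L\ind{\hat l=l}\frac{\pi_0}{\pi_l}\psi_l .
\]
On $\{\hat l=l\}$ this is a convex combination of two tests, so it lies in $[0,1]$.

The functions $\pi_l$ and $\psi_l$ are invariant under $\mathcal{G}_l$. So is the law of the data, both under $\bH_0$ and when the waveform is $u_l$. In these cases averaging over the group shows that the $l$th term of the sum has mean $\pi_0\Exp\psi_l$. By Lemma~\ref{lem:gain} this is zero under $\bH_0$, and positive when the waveform is $u_l$ and $a\ne0$.
\end{IEEEproof}

In retrospective changepoint detection, let the signal in the main channel be zero up to an unknown time $l\in\{1,\ldots,n-1\}$ and an unknown nonzero constant afterwards. Then $u_l$ is the normalized indicator of $\{l+1,\ldots,n\}$. These vectors do not span $\bF^n$, so $c_0=0$. With at least three real Gaussian covariates and $n\ge p+2$, the GLR scheme for detecting and locating the change is therefore dominated at every threshold $c\in(0,1)$.

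\section{Conclusion}
For a scalar amplitude in Gaussian noise of unknown covariance, with $n\ge p+2$ and level at most $0.3$, admissibility of the GLR test depends only on the real dimension of the covariates. In dimensions one and two no test improves on it uniformly. In higher dimensions a CFAR test does, and in a large-sample regime the improvement can amount to the whole adaptation loss. We have not treated levels above $0.3$ when $D\le2$, nor signal subspaces of dimension greater than one. We have also not evaluated the constant $K$, so the size of the gain at practical sample sizes remains to be determined.

\end{document}
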